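# Adversarial VC-dimension and Sample Complexity of Neural Networks with Smooth Activation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier that faces an adversary must be correct on a whole neighborhood of each test point. The adversarial VC-dimension bounds the number of samples that training for this goal requires. Qi and Wilder asked for this dimension for sigmoid and tanh networks. Even without an adversary, the best published bound for such networks, with $W$ real weights and $k$ hidden units, has been the $O(W^2k^2)$ bound of Karpinski and Macintyre from 1995. We improve it to $O(W^2k^2/\log(Wk))$. We also prove the improved bound against $\ell_p$ adversaries of any radius, with an extra term $O(Wd\log W)$ in input dimension $d$. We first reduce the counting of adversarial loss patterns to the counting of solutions of Pfaffian equations. We then lower the factor $2^{r(r-1)/2}$ in Khovanskii's bound on these solutions to $2^{o(r^2)}$, for every Pfaffian chain of length $r$.

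## 1 Introduction

Small, deliberate changes to an input can change the prediction of a neural network [1]. A standard defense trains the network against the worst allowed change to each example. To trust the result, we need to know how many examples make this training generalize. Cullina et al. [2] introduced the adversarial VC-dimension for this purpose and computed it for halfspaces. Qi and Wilder [3] considered networks with sign activations, and left open the continuous activations used in practice.

In this paper we bound the adversarial VC-dimension for smooth activations, with no restriction on the depth, the size of the weights or the radius of the attack. For sigmoid and tanh networks we prove

$$VC=O\!\left(\frac{W^2k^2}{\log (Wk)}\right),\qquad AVC=O\!\left(\frac{W^2k^2}{\log (Wk)}+Wd\log W\right).$$

Both are $O(W^4/\log W)$. So the bound with an adversary is smaller than the classical $O(W^4)$ bound without one. The main step is an improvement of Khovanskii's Bézout theorem for arbitrary Pfaffian chains. The method also covers SiLU, softplus, GELU and softmax, mixed freely with ReLU and sign units.

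We begin with the learning framework and the known bounds. Then we define the networks, reduce the problem to counting solutions of equations, and count those solutions. Finally we treat other kinds of corrupted hypotheses.

### 1.1 PAC-learning against a test-time adversary

Examples $(x,y)\in\mathbb R^d\times\{\pm1\}$ are drawn from an unknown distribution. The adversary may replace $x$ by any point of a nonempty set $N(x)$. Our main case is $N(x)=\{x':\|x'-x\|_p\le\epsilon\}$, where $p$ is a fixed positive integer or $\infty$. The adversarial loss of a hypothesis $h$ is

$$\tilde\ell(h;x,y)=\mathbb 1\big[\exists x'\in N(x):h(x')\ne y\big].$$

The adversarial risk is the expectation of this loss. Adversarial empirical risk minimization (AERM) returns a member of the class $\mathcal H$ with the least average loss on the sample.

### 1.2 Corrupted hypotheses

The corrupted version of $h$ outputs the common value of $h$ on $N(x)$ if there is one. Otherwise it outputs a symbol $\bot$, which counts as an error. Its ordinary loss is therefore $\tilde\ell$.

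The growth function $\tau(M)$ is the largest number of loss patterns $(\tilde\ell(h;x_i,y_i))_{i\le M}$ that $\mathcal H$ produces on $M$ examples. Following [2], we set

$$AVC(\mathcal H)=\sup\{M:\tau(M)=2^M\}.$$

When $N(x)=\{x\}$, this is the VC-dimension. By uniform convergence for VC classes [4], AERM has excess adversarial risk at most $\eta$, with probability $1-\delta$, given

$$O\big((AVC(\mathcal H)+\ln(1/\delta))/\eta^2\big)\tag{1}$$

examples.

### 1.3 Known bounds for smooth networks

Karpinski and Macintyre [5] proved $VC=O(W^2k^2)$ for sigmoid networks. Koiran and Sontag [6] constructed sigmoid networks with $VC=\Omega(W^2)$. With one hidden layer and inputs in $\{-D,\dots,D\}^d$, Bartlett and Williamson [7] obtained $O(W\log(WD))$.

The square in the bound of [5] comes from the factor $2^{r(r-1)/2}$ in Khovanskii's theorem [8], applied with $r\approx Wk$. A quadratic exponent also appears in the refinement for sparse polynomials by Bihan and Sottile [9], and in recent work on the Pfaffian bound [10, 11].

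An adversary adds an existential quantifier to the loss. VC bounds for Pfaffian formulas go back to [5, 12]. Filmus et al. [13] bound the dimension for existential formulas with exponentials, with a computable but unspecified dependence on the number of variables. Theorem 2 gives an explicit polynomial dependence.

Learners that may output predictors outside $\mathcal H$ can robustly learn every VC class [14]. Montasser [15] and Hanneke and Shaeiri [16] showed that they need only the usual VC rates. For smooth networks, those results again lead to the bound of [5].

The argument in [3] corrupts each first-layer neuron separately. That information does not determine the corrupted network. For example, if $a,b$ are interior points of an interval $N(x)$, both $\mathbb 1[x>a]$ and $\mathbb 1[x<b]$ become $\bot$. Yet their conjunction is constant on $N(x)$ exactly when $a\ge b$. We therefore treat the network as a whole.

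## 2 Adversarial VC-dimension of Neural Networks with Smooth Activation Functions

### 2.1 Define the Network and Its Certificates

A network is a directed acyclic graph with $d$ inputs and $U$ other units. Unit $v$ computes $a_v=b_v+\sum_u w_{uv}o_u$ from the outputs of its predecessors, and outputs $o_v=\sigma_v(a_v)$. The prediction is $+1$ if $a_{\rm out}>0$ at the output unit, and $-1$ otherwise. The weights and biases form a vector $\theta\in\mathbb R^W$. We assume that every input is used, so $d,U\le W$.

We let $k$ of the hidden units be *smooth*, meaning sigmoid, tanh, SiLU, softplus or GELU. The others may be linear, ReLU, or the sign unit $\mathbb 1[a>0]$.

A *gate* is a fixed tuple $\psi=(\psi_1,\dots,\psi_c)$ of smooth functions on $\mathbb R$ such that

$$\psi_j'(t)=q_j(t,\psi_1(t),\dots,\psi_j(t))$$

for polynomials $q_j$. The *exponential gate* is $\psi(t)=e^t$.

We say that a loss has *certificates of format* $(W,\nu,k,\Delta)$, where $k\le\nu$ and $W,\nu,\Delta\ge1$, if the following holds. For each example there is a real polynomial $Q$ of degree at most $\Delta$ such that, for every $\theta\in\mathbb R^W$,

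$$\text{the loss of }\theta\text{ is }1\iff \exists z\in\mathbb R^\nu:\ Q\big(\theta,z,\psi(z_1),\dots,\psi(z_k)\big)=0.$$

**Lemma 1.** *Against an $\ell_p$ adversary, the loss of the network has certificates of format $(W,O(U+d),2k,O(1))$. Without an adversary, $O(U+d)$ improves to $O(U)$. The exponential gate suffices unless GELU is used.*

*Proof:* Introduce variables for the perturbed input $x'$ and for every $a_v$ and $o_v$. Impose the equations that define $a_v$. Enforce $o=\sigma(a)$ as follows, where $\zeta,\zeta'$ are fresh variables each time.

| Activation | Equations |
|---|---|
| sigmoid | $o(1+e^a)=e^a$ |
| tanh | $o((e^a)^2+1)=(e^a)^2-1$ |
| SiLU | $o(1+e^a)=ae^a$ |
| softplus | $e^o=1+e^a$ |
| GELU | $o=a\Phi(a)$ |
| linear | $o=a$ |
| ReLU | $o=\zeta^2,\quad a=\zeta^2-\zeta'^2,\quad \zeta\zeta'=0$ |
| sign | $o(o-1)=0,\quad o(a\zeta^2-1)=0,\quad (1-o)(a+\zeta^2)=0$ |

Here $\Phi$ is the Gaussian distribution function, for which we use the gate $(e^t,e^{-t^2/2},\Phi(t))$.

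An error is expressed by $a_{\rm out}=-\zeta^2$ if $y=+1$, and by $a_{\rm out}\zeta^2=1$ if $y=-1$. The $\ell_\infty$ ball is described by $(x_j'-x_j)^2+\zeta_j^2=\epsilon^2$ for all $j$. For finite $p$, the ball is described by

$$x_j'-x_j=\zeta_j^2-\zeta_j'^2,\qquad \zeta_0^2+\sum_j(\zeta_j^{2p}+\zeta_j'^{2p})=\epsilon^p.$$

Let $Q$ be the sum of the squared residuals of all these equations. Without an adversary, substitute $x$ for $x'$ and omit the ball. $\square$

### 2.2 From the Growth Function to Systems of Equations

A solution of a square system of equations is *nondegenerate* if the Jacobian is invertible there. The following lemma assigns such a solution to each loss pattern. It follows the critical point approach of Warren [17] and of [5], with the adversary's choices as additional unknowns. Constants $C$ may depend on the gate.

**Lemma 2.** *Suppose that the loss has certificates of format $(W,\nu,k,\Delta)$. Consider square systems in at most $W(\nu+3)$ unknowns, whose equations are polynomials of degree at most $C(\Delta+W)$ in the unknowns and in the gate values of at most $Wk$ unknowns. If each such system has at most $B$ nondegenerate solutions, then*

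$$\tau(M)\le 2(2M)^WB.$$

*Proof:* Fix $M$ examples with polynomials $Q_1,\dots,Q_M$. Let $\Theta$ contain one parameter vector for each realized pattern. Choose a witness $z$ for each $\theta\in\Theta$ and each example on which $\theta$ has loss 1. Let $R\ge1$ exceed the norms of these finitely many witnesses. Append one coordinate to $z$, and define

$$\varphi_i(\theta,z)=Q_i^2+(|z|^2-R^2)^2,\qquad g_i(\theta)=\min_{|z|\le2R}\varphi_i(\theta,z).$$

For $\theta\in\Theta$, we have $g_i(\theta)=0$ if the loss is 1, and $g_i(\theta)>0$ otherwise. Choose $\gamma\in(0,1]$ so that all these positive values exceed $3\gamma$.

Now add to each $\varphi_i$ a polynomial $\pi_i(z)$ of degree at most $2W+1$, with $|\pi_i|<\gamma$ on the ball $|z|\le 2R$. Redefine $g_i$ accordingly. On $\Theta$, loss 1 implies $g_i<\gamma$, and loss 0 implies $g_i>2\gamma$. Moreover, $\varphi_i>2\gamma$ whenever $|z|=2R$.

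*Choice of the perturbation.* A *type* is a list $(i_1,t_1),\dots,(i_q,t_q)$ with $0\le q\le W+1$, $i_j\le M$ and $t_j\in\{\gamma,2\gamma\}$. For each type consider the equations

$$\varphi_{i_j}(\theta,z^j)-t_j=0,\qquad \nabla_z\varphi_{i_j}(\theta,z^j)=0\qquad(j\le q),\tag{2}$$

on the open set where the pairs $(i_j,z^j)$ are distinct.

Polynomials of degree at most $2W+1$ can take arbitrary values and gradients at $W+1$ distinct points. To see this, use affine multiples of $\prod_{l\ne j}|z-z^l|^2$. So the left side of (2) is a submersion when the coefficients of the $\pi_i$ are counted as variables. By parametric transversality, we can choose the $\pi_i$ so that zero is a regular value for every type.

The solution set $\Sigma$ of (2) is then a manifold of dimension $W-q$, and it is empty when $q=W+1$. On $\Sigma$, the vectors $\nabla_\theta\varphi_{i_j}(\theta,z^j)$ are linearly independent, because the corresponding differentials are independent and have no $z$-components.

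By Sard's theorem, some $\theta_0$ is, for every type, a regular value of the map

$$\Sigma\times\mathbb R^q\to\mathbb R^W,\qquad(\theta,z^1,\dots,z^q,\lambda)\mapsto\theta-\sum_j\lambda_j\nabla_\theta\varphi_{i_j}(\theta,z^j).$$

Together with (2), the equation

$$\theta-\theta_0=\sum_j\lambda_j\nabla_\theta\varphi_{i_j}(\theta,z^j)\tag{3}$$

forms a square system. All its solutions with distinct pairs are nondegenerate. For $q\le W$, it has the form in the statement.

*One solution for each pattern.* For a realized pattern $b$, let

$$C_b=\{\theta:\ g_i(\theta)\le\gamma\text{ when }b_i=1,\quad g_i(\theta)\ge2\gamma\text{ when }b_i=0\}.$$

These sets are closed, nonempty and pairwise disjoint. Let $\theta_b$ be a point of $C_b$ nearest to $\theta_0$.

Call $(i,z)$ *active* if the $i$th constraint is tight at $\theta_b$ and $z$ attains the minimum $g_i(\theta_b)$. Such a $z$ is interior to the ball, so active pairs satisfy (2). Hence there are at most $W$ active pairs, and their gradients in $\theta$ are independent.

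Suppose that $\theta_b-\theta_0$ is outside the span of these gradients. Then some direction decreases $|\theta-\theta_0|^2$, decreases $\varphi_i$ at the active pairs with $b_i=1$, and increases $\varphi_i$ at the active pairs with $b_i=0$, all strictly to first order. A small step in this direction stays in $C_b$:

- Constraints that are not tight persist by continuity.
- A tight constraint with $b_i=1$ persists by using the same $z$.
- For a tight constraint with $b_i=0$, the function $\varphi_i$ increases near its minimizers. Elsewhere on the ball it stays above $2\gamma$ by compactness.

This contradicts the choice of $\theta_b$. Thus $\theta_b$ extends to a nondegenerate solution of (2) and (3). The points $\theta_b$ are distinct, and there are at most $\sum_{q\le W}(2M)^q\le2(2M)^W$ types with $q\le W$. $\square$

### 2.3 Counting Solutions of Pfaffian Equations

We now bound $B$. Functions $F_1,\dots,F_m$ and 1-forms $\omega_1,\dots,\omega_m$ satisfy the *Pfaffian condition* if

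$$dF_i=\omega_i\quad\text{at every point where }F_1=\dots=F_i=0.\tag{P}$$

Forms that give a basis of every cotangent space are called a *coframe*. We write $D_1,\dots,D_m$ for the dual vector fields, so that $\omega_i(D_j)=\mathbb 1[i=j]$.

The following version of Khovanskii's Rolle argument [8] removes one of the functions $F_i$.

**Lemma 3.** *Let $X$ be a real manifold of dimension $m\ge1$, with a coframe $\omega_i$ and smooth functions $F_i$ satisfying (P). Let $u$ be smooth and nowhere zero, with $\{|u|\ge c\}$ compact for every $c>0$. Suppose that the $F_i$ have at least $Z\ge1$ common zeros. Then there is $c\ne0$ such that*

$$X'=\{u=c,\ D_mu\ne0\},\qquad u'=D_mu\tag{4}$$

*satisfy the same hypotheses in dimension $m-1$, with $\omega_1,\dots,\omega_{m-1}$, with $F_1,\dots,F_{m-1}$, and with the same $Z$. For $m=1$, this means $|X'|\ge Z$.*

*Proof:* By (P), the set $\mathcal C=\{F_1=\dots=F_{m-1}=0\}$ is a smooth curve, closed in $X$, with tangent field $D_m$. Select $Z$ common zeros. By symmetry, assume that $u>0$ at half or more of them. Choose a regular value $c>0$ of $u|_{\mathcal C}$ smaller than these positive values.

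The set $\mathcal C\cap\{u\ge c\}$ is a compact 1-manifold with boundary, oriented by $D_m$. At each zero of $F_m$ on it, (P) gives $D_mF_m=1$. So a circle contains no zero, and an arc contains at most one. There are therefore at least $Z/2$ arcs and at least $Z$ endpoints. Since $c$ is a regular value, these endpoints lie in $X'$.

The field $D_m$ is transverse to $X'$, so the first $m-1$ forms restrict to a coframe. Condition (P) is inherited. Finally, $\{u=c,\ |D_mu|\ge c'\}$ is compact for every $c'>0$. $\square$

After all the $F_i$ have been removed, only algebraic equations remain. Each step can double the degree of the next equation, and multiplying these degrees gives Khovanskii's factor $2^{r(r-1)/2}$. We will show that nearly all of this growth passes through a few functions. Large powers of a few functions add little to an intersection number in high dimension.

**Intersection numbers.** Let $Y$ be a smooth complex affine variety of pure dimension $m$. Let $L_1,\dots,L_m$ be finite-dimensional spaces of regular functions, each containing 1. Write $[L_1,\dots,L_m]$ for the largest number of nondegenerate common zeros of functions $f_i\in L_i$. This number is symmetric in the spaces and monotone under inclusion.

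We use the following facts from Kaveh and Khovanskii [18]. The number is finite, generic $f_i$ attain it, and

$$[L_1L_1',L_2,\dots,L_m]=[L_1,L_2,\dots,L_m]+[L_1',L_2,\dots,L_m],\tag{5}$$

where $L_1L_1'$ is the span of all products. For reducible $Y$, these facts follow by summing over components. We abbreviate $[L,\dots,L]$ to $[L]$. In dimension zero, this means $|Y|$.

**Weights and volume.** Suppose that $Y$ carries a regular coframe $\omega_1,\dots,\omega_m$ and a regular function $u$. Fix an integer $s\ge1$, and put $\rho=1+1/s$.

Give the letter $i\in\{1,\dots,m\}$ the weight $\rho^{m-i}$. For a nonempty word $I=i_1\cdots i_l$, set $u_I=D_{i_1}\cdots D_{i_l}u$. Its weight $w(I)$ is the sum of the weights of its letters. Give $u$ itself weight 1. Filtering derivatives by weight is familiar from the theory of jet differentials [19].

Let $L(T)$ be the span of all products of these functions with total weight at most $T$, including the empty product. Define

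$$\operatorname{vol}(Y)=\limsup_{T\to\infty}\frac{[L(T)]}{T^m}.$$

Call $u_I$ *light* if $w(I)\le s+1$, and *heavy* otherwise. Let $S$ be the span of 1 and the light functions. The next lemma bounds the size of $S$ independently of $m$.

**Lemma 4.** *There are at most $K$ distinct light functions, where $K=(s^2+2)^{s+1}$. If all $\omega_i$ are closed, we may take $K=\lfloor e^{2(s+1)}\rfloor$.*

*Proof:* Since $\rho^j\ge1+j/s$, at most $s^2+1$ letters occur in light words. Such words have length at most $s+1$. This proves the first bound.

If the forms are closed, their dual fields commute, so $u_I$ depends only on the multiset of its letters. Summing $e^{s+1-w(I)}$ over all multisets bounds the number of light ones by

$$e^{s+1}\prod_{j\ge0}(1-e^{-\rho^j})^{-1}\le \exp\Big(s+1+2\sum_{j\ge0}e^{-1-j/s}\Big)\le e^{2(s+1)}.$$

We used $-\ln(1-x)\le2x$ for $0\le x\le1/e$, and $(1-e^{-1/s})^{-1}\le s+1$. $\square$

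For $m\ge 1$ and a constant $c$, form $Y'=\{u=c,\ u_m\ne0\}$ and $u'=u_m$, as in (4). Then $Y'$ is empty or a smooth affine variety of pure dimension $m-1$, with coframe $\omega_1,\dots,\omega_{m-1}$. Its dual fields are the restrictions of

$$D_i'=D_i-\frac{u_i}{u_m}D_m.\tag{6}$$

Its words have weights $w'(I)=w(I)/\rho$. Denote its spaces by $L'(T)$. The next lemma shows that, apart from light factors, this step multiplies weights by at most $\rho^2$.

**Lemma 5.** *On $Y'$ we have $\;u_m^{\lfloor2T\rfloor}L'(T)\subseteq L(\rho^2T)\,S^{\lfloor3T\rfloor}$.*

*Proof:* Let $I$ be a word of length $l\ge0$ in the letters $1,\dots,m-1$, where the empty word stands for $u'$. We claim that $u'_I$ is a linear combination of terms

$$u_m^{1-t}\,u_{I_1}\cdots u_{I_t},\qquad 1\le t\le2l+1.\tag{7}$$

Here the words $I_j$ are nonempty, and together they contain exactly the letters of $I$ and $t$ copies of $m$.

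For $l=0$, the only term is $u_m$. Applying (6) to a term and using the product rule gives four kinds of terms:

| Operation | Increase in $t$ | Added letters |
|---|---|---|
| $D_i$ acts on some $u_{I_j}$ | 0 | $i$ |
| $D_i$ acts on $u_m^{1-t}$ | 1 | $i,m$ |
| $(u_i/u_m)D_m$ acts on some $u_{I_j}$ | 1 | $i,m$ |
| $(u_i/u_m)D_m$ acts on $u_m^{1-t}$ | 2 | $i,m,m$ |

This proves the claim by induction. It does not require the fields to commute.

The letter $m$ has weight 1. So for nonempty $I$, every term (7) satisfies

$$\sum_{j=1}^t\big(w(I_j)-1\big)=\rho\, w'(I).$$

All summands are nonnegative. A heavy factor has $w(I_j)>s+1$, and hence $w(I_j)\le\rho(w(I_j)-1)$. The heavy factors therefore have total weight at most $\rho^2w'(I)$. For empty $I$, there is no heavy factor.

Now expand a product in $L'(T)$ of total weight at most $T$. It has at most $T$ factors, whose words have total length at most $T$. Each resulting term has a denominator $u_m^a$ with $a\le2T$, and at most $a+T$ numerator factors. Its heavy factors have total weight at most $\rho^2T$. Multiplication by $u_m^{\lfloor2T\rfloor}$ clears the denominator. Since $u_m$ is light, the result has at most $3T$ light factors. $\square$

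We can now bound the cost of one step.

**Lemma 6.** $\;\operatorname{vol}(Y')\le\rho^{2(m-1)}(1+3sm)^K\operatorname{vol}(Y)$.

*Proof:* Put $A=L(\rho^2T)$ and $E=AS^{\lfloor3T\rfloor}$. Take $f_1,\dots,f_{m-1}\in L'(T)$. By Lemma 5, each $u_m^{\lfloor2T\rfloor}f_i$ is the restriction of some $h_i\in E$. A nondegenerate zero of the $f_i$ on $Y'$ is a nondegenerate zero of $(u-c,h_1,\dots,h_{m-1})$ on $Y$. Therefore (5) gives

$$[L'(T)]\le[L(1),E,\dots,E]=\sum_{j=0}^{m-1}\binom{m-1}{j}\lfloor3T\rfloor^j\,[L(1),\underbrace{S,\dots,S}_{j},A,\dots,A].$$

At each point, the differentials of the functions in $S$ span a space of dimension at most $K$. So every term with $j>K$ vanishes.

For the other terms, let $T$ be large, and put $a=\lfloor\rho^2T/(s+1)\rfloor$ and $b=\lfloor\rho^2T\rfloor$. Then $S^a\subseteq A$ and $L(1)^b\subseteq A$. By (5) and monotonicity, the last bracket is at most $[A]/(a^jb)$. Hence

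$$\frac{[L'(T)]}{T^{m-1}}\le\frac{[A]}{(\rho^2T)^m}\cdot\rho^{2(m-1)}\cdot\frac{\rho^2T}{b}\cdot\sum_{j\le K}\binom{m-1}{j}\Big(\frac{3T}{a}\Big)^j.$$

As $T\to\infty$, we have $\rho^2T/b\to1$ and $3T/a\to3s/\rho$. The limit of the sum is at most $\sum_{j\le K}(3sm)^j\le(1+3sm)^K$. $\square$

Iterating this step gives the new Bézout bound. Define the increasing functions

$$\Lambda_0(r)=\frac{r^2}{\ln(r+2)},\qquad\Lambda_1(r)=\frac{r^2\ln\ln(r+16)}{\ln(r+2)}.$$

**Theorem 1.** *Let $r,\alpha\ge1$, and suppose we are given the following on $\mathbb R^{n+r}$:*

- *polynomials $P_1,\dots,P_n$ of degrees at most $\beta_1,\dots,\beta_n$, with $\beta_j\ge1$;*
- *a polynomial $g$ of degree at most $\alpha$, and a union $\Omega$ of connected components of $\{g\ne0\}$;*
- *1-forms $\omega_1,\dots,\omega_r$ such that each $g\omega_i$ has polynomial coefficients of degree at most $\alpha$;*
- *smooth functions $F_1,\dots,F_r$ on $\Omega$ satisfying (P).*

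*Put $\Gamma=r\alpha+\sum_j(\beta_j-1)$. Then the system $P=F=0$ has at most*

$$2^{C\Lambda_1(r)}\,\beta_1\cdots\beta_n\,\Gamma^r$$

*nondegenerate solutions in $\Omega$, where $C$ is an absolute constant. If the forms are closed, $\Lambda_1$ can be replaced by $\Lambda_0$.*

*Proof:* Select any finite number $Z\ge1$ of nondegenerate solutions, and let $R$ exceed their norms. Let $J$ be the determinant of the matrix with rows $dP_1,\dots,dP_n,g\omega_1,\dots,g\omega_r$. It has degree at most $\Gamma$. By (P), it is nonzero at the selected solutions. Put

$$u=gJ\Big(R^2-\sum_jz_j^2\Big),\qquad\text{so that }\deg u\le4\Gamma,$$

and define

$$Y_0=\{z\in\mathbb C^{n+r}:P(z)=0,\ u(z)\ne0\},\qquad X_0=Y_0\cap\Omega\cap\{|z|<R\}.$$

Both are smooth of dimension $r$, over $\mathbb C$ and $\mathbb R$ respectively, and the $\omega_i$ form a coframe on each. The function $u$ vanishes on $\partial\Omega$ and on the real sphere $|z|=R$. So $X_0\cap\{|u|\ge c\}$ is compact for every $c>0$.

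Apply Lemma 3 a total of $r$ times to obtain $X_1,\dots,X_r$. Use the same constants $c$ to obtain complex varieties $Y_1,\dots,Y_r$. The real and complex constructions use the same formulas (4) and (6), so $X_j\subseteq Y_j$. Lemma 6 now gives

$$Z\le|Y_r|=\operatorname{vol}(Y_r)\le\rho^{r(r-1)}(1+3sr)^{rK}\operatorname{vol}(Y_0).$$

Closed forms stay closed under restriction, so the same $K$ serves at every step.

It remains to bound $\operatorname{vol}(Y_0)$. By Cramer's rule, $D_i=V_i/J$ for a polynomial vector field $V_i$ of degree at most $\Gamma$. Also

$$D_i(h/J^a)=(J\,V_ih-a\,h\,V_iJ)/J^{a+2}.$$

So a word of length $l$ gives $u_I=h/J^{2l}$ with $\deg h\le4\Gamma+2l\Gamma$. A product of weight at most $T$ thus equals $h/J^a$, with $a\le2T$ and $\deg h\le4\Gamma T+a\Gamma$. Hence $J^{\lfloor2T\rfloor}L(T)$ consists of restrictions of polynomials of degree at most $6\Gamma T$. Bézout's theorem gives $\operatorname{vol}(Y_0)\le\beta_1\cdots\beta_n(6\Gamma)^r$. Since $\rho\le e^{1/s}$,

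$$Z\le \beta_1\cdots\beta_n\,(6\Gamma)^r\exp\!\Big(\frac{r^2}{s}+rK\ln(1+3sr)\Big).$$

For large $r$, take $s+1=\lfloor\ln r/(4\ln\ln r)\rfloor$ in general, and $s+1=\lfloor(\ln r)/4\rfloor$ for closed forms. In both cases Lemma 4 gives $K\le\sqrt r$. The exponent is then $r^2/s+O(r^{3/2}\ln r)$, which has the required order. For the remaining bounded values of $r$, take $s=1$ and enlarge $C$. $\square$

To compare with Khovanskii's theorem, let $f_1,\dots,f_r$ be any Pfaffian chain on $\mathbb R^n$. This means that $df_i=\sum_jq_{ij}(x,f_1,\dots,f_i)\,dx_j$ for polynomials $q_{ij}$ of degree at most $\alpha$. Introduce variables $\chi_i$ and take

$$g=1,\qquad F_i=\chi_i-f_i(x),\qquad\omega_i=d\chi_i-\sum_jq_{ij}(x,\chi_1,\dots,\chi_i)\,dx_j.\tag{8}$$

Nondegenerate solutions of $P(x,f(x))=0$ correspond to those of $P=F=0$. After absorbing a factor $r^r$, their number is at most

$$2^{O(r^2\log\log r/\log r)}\,\beta_1\cdots\beta_n\Big(\alpha+\sum_j(\beta_j-1)\Big)^r.$$

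Thus the factor $2^{r(r-1)/2}$ is lowered with no loss in the dependence on the degrees.

### 2.4 Neural Networks with Smooth Activation Functions

Combining the count of patterns with the count of solutions bounds the dimension of any loss with certificates.

**Theorem 2.** *If a loss has certificates of format $(W,\nu,k,\Delta)$ with the exponential gate, then its loss class has VC-dimension*

$$O\big(\Lambda_0(Wk)+W\nu\ln(2W\nu\Delta)\big).$$

*For any other fixed gate, the same holds with $\Lambda_1$ in place of $\Lambda_0$.*

*Proof:* Consider a system from Lemma 2, and introduce a variable for each of its $r\le cWk$ gate values. For a general gate, use (8). For the exponential gate, the variable $\chi$ that represents $e^t$ receives

$$F=\ln\chi-t,\qquad\omega=d\chi/\chi-dt.$$

These forms are closed. Take $g$ to be the product of the new variables, $\Omega$ the set where they are all positive, and $\alpha=r$.

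Write $\Lambda$ for the applicable one of $\Lambda_0,\Lambda_1$. Theorem 1, or Bézout's theorem if $r=0$, together with $k\le\nu$, gives

$$\ln B=O\big(\Lambda(Wk)+W\nu\ln(2W\nu\Delta)\big).$$

If $M$ examples are shattered, Lemma 2 gives $M\le1+W\log_2(2M)+\log_2B$. Applying $\log_2x\le x$ at $x=M/(2W)$ shows that $W\log_2(2M)\le M/2+W\log_2(4W)$. Hence

$$M\le2+2W\log_2(4W)+2\log_2B.\qquad\square$$

We can now state the result for networks.

**Theorem 3.** *Let $\mathcal H$ be computed by a network as in Section 2.1, without GELU units. For every radius $\epsilon$ and every fixed $p\in\{1,2,\dots\}\cup\{\infty\}$,*

$$AVC(\mathcal H)=O\!\left(\frac{W^2k^2}{\ln(Wk+2)}+W(U+d)\ln(2W)\right).$$

*The ordinary VC-dimension obeys the same bound with $d$ deleted. With GELU units, the first term is multiplied by $\ln\ln(Wk+16)$.*

*In particular, a network whose $k\ge1$ hidden units are all sigmoid or tanh has*

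$$VC(\mathcal H)=O\!\left(\frac{W^2k^2}{\ln(Wk+2)}\right),$$

*and $AVC(\mathcal H)$ has this same bound whenever $k\ge\ln(2W)$.*

*Proof:* Apply Theorem 2 to the certificates of Lemma 1, using $d,U\le W$. In the last case $U=k+1$, and $Wk\ln(2W)=O(\Lambda_0(Wk))$. If $k\ge\ln(2W)$, then also $Wd\ln(2W)\le W^2\ln(2W)=O(\Lambda_0(Wk))$. $\square$

By (1), AERM learns these sigmoid and tanh networks, for $k\ge\ln(2W)$, from

$$O\!\left(\frac{W^2k^2/\ln(Wk+2)+\ln(1/\delta)}{\eta^2}\right)$$

examples. Hanneke and Shaeiri [16] give an improper learner that needs $O((VC+\ln(1/\delta))/\eta^2)$ examples for any neighborhoods $N(x)$. With that learner, the displayed sample bound holds for every adversary and every $k\ge1$.

The adversary does have an effect. On inputs in $\{0,3\}^d$, a sigmoid network with one hidden layer shatters only $O(W\log W)$ points [7]. The next result shows that its corrupted version can shatter quadratically many such points.

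**Proposition 4.** *There are sigmoid networks, and tanh networks, with one hidden layer and $O(n)$ parameters whose adversarial loss, for the $\ell_\infty$ ball of radius 1, shatters $n^2$ examples with inputs in $\{0,3\}^{3n}$.*

*Proof:* We let the adversary perform the usual bit extraction. Write an input as $(a,b,c)\in(\mathbb R^n)^3$. For integers $0\le\theta_1,\dots,\theta_n<2^n$, put

$$G_\theta=\sum_{l=1}^n\Big[a_l^2(a_l-3)^2+b_l^2(b_l-3)^2+c_l^2(c_l-1)^2+b_l^2(c_l-1)^2\Big]+\Big(\sum_l\frac{\theta_la_l}{3}-\sum_l2^{l-1}c_l\Big)^2.$$

Give each input $(3e_i,3e_j,0)$ the label $-1$, where $e_i$ is a standard basis vector. A zero of $G_\theta$ in its neighborhood must have $a=3e_i$ and $b=3e_j$. Also $c$ must be the binary expansion of $\theta_i$, with $c_j=1$. So a zero exists exactly when the $j$th bit of $\theta_i$ is 1.

By compactness, there is $\gamma>0$ such that all the other minima exceed $2\gamma$. Networks that approximate the functions $\gamma-G_\theta$ within $\gamma/2$ on $[-1,4]^{3n}$ therefore realize all $2^{n^2}$ loss patterns.

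Each of the $4n+1$ terms of $G_\theta$ has degree at most four in at most two linear forms. It is thus a linear combination of $O(1)$ powers $t^j$, with $j\le 4$, where each $t$ is a combination of those forms. Choose $b_0$ with $\sigma^{(j)}(b_0)\ne0$. Then

$$\frac{1}{h^j\sigma^{(j)}(b_0)}\sum_{l=0}^j(-1)^{j-l}\binom jl\sigma(b_0+lht)\longrightarrow t^j\qquad(h\to0),$$

uniformly on compact sets. So each term needs $O(1)$ hidden units at any accuracy. The units for the last term have $2n$ inputs, and the others have at most two. This gives one architecture with $O(n)$ parameters. $\square$

## 3 Extending the bound to other corrupted hypotheses

Qi and Wilder also proposed corrupted hypotheses for multi-class and continuous outputs. Theorem 2 applies to both, because it only needs certificates. Certificates can express a disjunction: introduce variables $b_j$ with $b_j(b_j-1)=0$ and $\sum_jb_j=1$, and multiply the equations of alternative $j$ by $b_j$.

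Suppose first that the network predicts the class with the largest score $a_j$, breaking ties toward the smaller index. It errs at $x'$ exactly when $a_j\ge a_y$ for some $j<y$, or $a_j>a_y$ for some $j>y$. This disjunction needs $O(U)$ more variables and no more gate evaluations. The general bound of Theorem 3 is therefore unchanged.

For a real output $f$, continuous corruption reports $\bot$ when $|f(x')-f(x'')|>\delta_0$ for some $x',x''\in N(x)$. Two copies of the equations of Lemma 1 for the units and the ball certify this event, together with

$$\big((f(x')-f(x''))^2-\delta_0^2\big)\zeta^2=1.$$

A third copy lets us also count $|f(x)-y|>\delta_1$ as an error. The same bound holds for this loss.

The architecture can be generalized as well. Products, quotients and square roots are described by polynomial equations, and certificates allow shared weights. Consider a model with $W$ parameters whose forward pass uses $V$ arithmetic operations, square roots and ReLUs, and $k$ exponentials. Against an $\ell_p$ adversary, Theorem 2 gives

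$$AVC=O\big(\Lambda_0(Wk)+W\nu\ln(2W\nu)\big),\qquad \nu=V+k+d.$$

This includes transformers with softmax attention and layer normalization, on inputs of a fixed length.

## 4 Conclusion

We bounded the adversarial VC-dimension of networks with smooth activations and arbitrary real weights. For sigmoid and tanh networks the bound is $O(W^4/\log W)$, which improves the classical bound even when there is no adversary. The improvement comes from a Bézout theorem for Pfaffian functions whose exponent is subquadratic in the length of the chain.

We have not determined the exact order. The gain over [5] is a logarithmic factor, and the worst-case dimension lies between $\Omega(W^2)$ and $O(W^4/\log W)$, with or without an adversary. Lemma 2 transfers any better count of solutions to the adversarial setting. In particular, an exponent $O(r\log r)$ in Theorem 1 would give $O(W^2\log W)$, within a logarithm of Proposition 4. Whether that exponent is attainable remains open.
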